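# Learning Green's Functions from the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy input-output pairs are needed to learn the Green's function of a diffusion equation $-\nabla\cdot(a\nabla u)=f$ to accuracy $\epsilon$ in operator norm, when the only information about the coefficient is the lower bound $a\succeq I$. In dimension $d\ge3$, under Gaussian noise with unknown covariance and total variance $\sigma^2$, the answer is
$$\epsilon^{-2d/(d+4)}\,(1+\sigma^2/\epsilon^2)$$
up to logarithmic factors. The exponent stays bounded as $d$ grows, so the number of samples escapes the curse of dimensionality. The gain comes from the positivity of the Green's function together with an adaptive choice of inputs, and we prove that the curse returns if either is given up. The upper bound rests on a general estimator for symmetric operators that feeds its own noisy residuals back into the system. This estimator also learns any symmetric nonnegative kernel from a number of samples polylogarithmic in the mesh size, and it learns uniformly elliptic equations at the parametric rate $\sigma/\sqrt n$, up to logarithms.

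**Keywords:** Green's functions, operator learning, maximum principle, adaptive experiments, minimax sample complexity

## 1 Introduction

A surrogate model for a partial differential equation (PDE) is trained on a limited number of imperfect experiments and is then asked about inputs it has never seen. For a linear PDE the surrogate is an estimate of the Green's function. The guarantee one would like is a bound in operator norm, which covers every input at once. This paper asks how many noisy experiments such a guarantee costs when almost nothing is known about the medium.

Our running example is the Dirichlet problem
$$Lu:=-\nabla\cdot(a\nabla u)=f\ \text{ in }D=(0,1)^d,\qquad u=0\ \text{ on }\partial D,\tag{1}$$
where $a$ is a bounded measurable field of symmetric matrices with $a\succeq I$. Unless stated otherwise there is no a priori upper bound on $a$, so the *contrast* of the medium is arbitrary. The object to be learned is $G=L^{-1}$.

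Earlier work follows two lines. The first is statistical. Stepaniants (2023) fits the Green's function in a reproducing kernel Hilbert space (RKHS), allows trace-class noise, and proves an oracle inequality for the prediction error on the training distribution. His experiments show that coordinate symmetry and causality improve the estimate, and that accuracy deteriorates on inputs rougher than the training data. Related rates appear in Sun et al. (2018) and de Hoop et al. (2023). Chen and Sanz-Alonso (2026a,b) obtain rates from noisy data for pseudo-differential operators and for operators between Sobolev spaces. All of these works draw their inputs independently and rely on smoothness or spectral decay.

The second line exploits the multiscale structure of uniformly elliptic Green's functions (Bebendorf and Hackbusch, 2003). After a polynomial bound by Boullé and Townsend (2023), Boullé et al. (2023) showed that about $\log^5(1/\epsilon)$ pairs suffice in three dimensions. Schäfer and Owhadi (2024) need $O(\log^{d+1}(1/\epsilon))$ pairs. These counts concern essentially exact data, and Boullé et al. (2023) leave noise to future work. Their constants also depend on the contrast. The only contrast-free bound we know of is $O(\epsilon^{-d/2})$ exact pairs, from low-rank approximation.

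We use a physical constraint that cannot be imposed by choosing a linear space of kernels: by the maximum principle, the Green's function is nonnegative. Write $\sigma^2$ for the total variance of the noise. Up to logarithmic factors, we prove four results.

1. For $d\ge3$, the equations (1) can be learned from $\epsilon^{-2d/(d+4)}(1+\sigma^2/\epsilon^2)$ pairs, and no method does better (Theorem 2). In particular, at any positive noise level, polylogarithmic bounds cannot hold uniformly in the contrast.
2. Every symmetric nonnegative kernel of norm at most one, on any mesh, can be learned from $\epsilon^{-2}(1+\sigma^2/\epsilon^2)$ pairs (Corollary 9). For (1) this gives a bound that is polynomial in $d$.
3. For bounded contrast, $1+\sigma^2/\epsilon^2$ pairs suffice. This is optimal in three dimensions (Theorem 12).
4. Without positivity, or with inputs chosen in advance, at least $\sigma^2\epsilon^{-2-d/2}$ pairs are needed (Theorem 13).

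The closest algorithmic precedent is Jambulapati et al. (2023), who recover spectral approximations of graph Laplacians from exact products by sketched matrix multiplicative weights (Arora and Kale, 2016). Spectral sparsification (Spielman and Srivastava, 2011) suggests the factor $\epsilon^{-2}$. Our main difficulty is that noise of unknown covariance can overwhelm a sketch of a matrix exponential. We replace the exponential by an ordered product and let the noise travel through it, in the spirit of the noisy power method (Hardt and Price, 2014). We analyze the product by a variant of the complex interpolation argument of Sutter et al. (2017). Combining deflation with random probing follows Meyer et al. (2021). The lower bounds use thin conducting fibers, as in Camar-Eddine and Seppecher (2002), and random-matrix priors, as in Simchowitz et al. (2018).

Section 2 sets up the model and states the two main theorems. Section 3 describes the estimator and Section 4 analyzes it. Section 5 applies the analysis to PDEs. The supporting lemmas and propositions are proved in the appendices.

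### 1.1 Motivating Example

Here is an informal picture of the problem. Divide $D$ into $r$ cells, split the cells secretly into two families, and connect the cells of each family by thin conducting fibers. On cell averages, $G$ acquires a term $\delta vv^\top$, where $v\in\{\pm r^{-1/2}\}^r$ records the split and $\delta$ can be of order $r^{-2/d}$.

An input chosen in advance has overlap about $r^{-1/2}$ with $v$. The term therefore barely affects the training data, although it changes the response to the input $v$ by $\delta$. Feeding residuals back as inputs exposes it in about $\log r$ steps.

A medium can hide many such terms, and finding them one at a time is no cheaper than low-rank approximation. Positivity lets us correct all of them together. Nonnegative matrices of bounded norm cannot overfit a modest number of Gaussian probes, whatever the covariance of the probes.

### 1.2 Definitions and Notation

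We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For an orthogonal projection $Q$ we put $Q^\perp=I-Q$.

The *regular norm* $\|S\|_+$ is the operator norm of the matrix with entries $|S_{ij}|$. It is a norm, it satisfies $\|S\|_+\le\|S\|_{\rm HS}$, and it equals $\|S\|$ when $S$ has nonnegative entries.

Throughout, $0<\epsilon<1/2$, $\sigma>0$ and $\ell=\log(1/\epsilon)$. Constants $c,C$ are absolute in statements about matrices. In statements about PDEs they may depend on $d$, unless we say otherwise.

## 2 Model and Estimator

Let $\mathcal C_\kappa$ be the set of Green's operators of (1) with $I\preceq a\preceq\kappa I$, and let $\mathcal C_\infty=\bigcup_\kappa\mathcal C_\kappa$.

A *method* first fixes a finite-dimensional sensor space $\mathcal S\subset L^2(D)$, for example the piecewise constants on an arbitrarily fine mesh. It then performs experiments
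$$U_i=\Pi_{\mathcal S}(GF_i+\xi_i),\qquad\|F_i\|\le1,\qquad i=1,\dots,n,\tag{2}$$
where $\Pi_{\mathcal S}$ is the orthogonal projection, and returns an operator $\widehat G$. Each input may depend on earlier outputs and on independent randomness. The method is *nonadaptive* if the inputs are chosen before any output is seen. In that case we only require $\mathbb E\|F_i\|^2\le1$, so Gaussian inputs are allowed.

**Assumption 1.** The $\xi_i$ are independent $\mathcal N(0,\Gamma)$ variables. The covariance $\Gamma$ is unknown and satisfies $\operatorname{tr}\Gamma\le\sigma^2$.

This is the Gaussian case of the noise model of Stepaniants (2023).

**Definition 1 (Sample Complexity).** For a class $\mathcal C$ of operators, $n(\mathcal C,\epsilon,\sigma)$ is the least $n$ for which some method achieves $\|\widehat G-G\|\le\epsilon$ with probability at least $0.9$, for every $G\in\mathcal C$ and every admissible $\Gamma$.

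**Theorem 2 (Arbitrary Contrast).** *Let $d\ge3$. For all $\epsilon\le\epsilon_0(d)$ and all $\sigma>0$,*
$$c\,\ell^{-1}\ \le\ \frac{n(\mathcal C_\infty,\epsilon,\sigma)}{\epsilon^{-2d/(d+4)}\,(1+\sigma^2/\epsilon^2)}\ \le\ C\,\ell^{8}.$$
*The lower bound holds already for scalar coefficients. The upper bound holds for all $d\ge1$.*

Up to logarithms, the optimal error is thus $n^{-1/2-2/d}$ when the noise is negligible. At a fixed noise level it is $n^{-(d+4)/(4d+8)}$, which is faster than $n^{-1/4}$ in every dimension.

### 2.1 Reduction to a Mesh

For $1/h\in\mathbb N$, let $\Pi_h$ project onto the functions that are constant on the $N=h^{-d}$ mesh cubes of side $h$. Normalized indicators identify its range with $\mathbb R^N$. Put $G_h=\Pi_hG\Pi_h$.

Every $G\in\mathcal C_\infty$ belongs to the *energy class*
$$\mathcal E=\{G=G^*:\ 0\preceq G\preceq(-\Delta)^{-1}\}.$$
For $G\in\mathcal E$ we have $\|G\|\le1$ and $\|\nabla G^{1/2}f\|\le\|f\|$. The Poincaré inequality on each mesh cube then gives
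$$\|\Pi_h^\perp G^{1/2}\|\le h/\pi,\qquad\|\Pi_h^\perp G\Pi_h^\perp\|\le h^2/\pi^2,\qquad\|G-G_h\|\le h.\tag{3}$$
It therefore suffices to learn the symmetric matrix $G_h$ with $h\le\epsilon/2$. An experiment on a matrix $G$ takes $|x|\le1$ and returns $Gx+\xi$, with noise as in Assumption 1.

### 2.2 Effective Rank

A matrix $E$ of rank $\rho$ satisfies $\|E\|_+\le\sqrt\rho\,\|E\|$. Our estimator needs only an inequality of this kind, which also holds for many matrices of full rank.

**Definition 3 (Effective Rank).** Let $\mathcal K$ be a compact set of symmetric $N\times N$ matrices of norm at most one. It has *effective rank at most $\rho\ge1$ at accuracy $\epsilon$* if there is an orthogonal projection $R$ such that every $E\in\mathcal K-\mathcal K$ can be written as
$$E=RSR+S',\qquad\|S\|_++\|S'\|_+\le\sqrt\rho\,\max(\|E\|,\epsilon).$$

**Theorem 4 (Recovery in Operator Norm).** *Let $\mathcal K$ have effective rank at most $\rho$ at accuracy $\epsilon$, and put $\Lambda=\log(2N\rho/\epsilon)$. The estimator of Section 3 uses at most*
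$$C\rho\Lambda^6(1+\sigma^2/\epsilon^2)$$
*experiments. For every $G\in\mathcal K$ it achieves $\|\widehat G-G\|\le\epsilon$ with probability at least $0.95$.*

## 3 Implementation

Set $\theta=1/16$ and $\gamma=(1+3\theta^2)^{-1/2}$. Let $T$ be the least positive integer with
$$\log\big((T+1)N\big)\le2\theta^2T,\tag{4}$$
so that $T\le C\Lambda$. Set $k=\lceil C_1\rho\Lambda\rceil$ and $B=C_2\sqrt\Lambda$, with constants chosen in Section 4.3.

The estimator works in phases. A phase receives a matrix $\overline G$ and a radius $\delta>\epsilon$, and is designed to reduce the error from $\delta$ to $\delta/2$. We start from $\overline G=0$ and $\delta=1$, and stop once $\delta\le\epsilon$. Within a phase put
$$\mathcal F=\{A\in\mathcal K:\|A-\overline G\|\le\delta\},\qquad\eta=\theta/(2\delta).$$

**Measured products.** To apply $G$ to a vector $z$, submit the input $z/B$ a total of $\lceil B^2T\sigma^2/\delta^2\rceil$ times and multiply the average output by $B$. The result is
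$$\widetilde G(z)=Gz+\zeta,\qquad\mathbb E|\zeta|^2\le\delta^2/T,$$
where $\zeta$ is a fresh centered Gaussian vector whose law does not depend on $z$. The procedure reports failure if $|z|>B$ or if $\mathcal F$ is empty.

**Probes.** Given $A_1,\dots,A_t\in\mathcal F$, a *probe of depth $t$* is a tuple $z^t=(z^t_0,\dots,z^t_T)$ of vectors in $\mathbb R^N$. Draw $g\sim\mathcal N(0,I/N)$ and set $z^0=(g,0,\dots,0)$. For $s=1,\dots,t$, set $z_0^s=\gamma z_0^{s-1}$ and
$$z_p^s=\gamma\Big(z_p^{s-1}+\eta\big[\widetilde G(z_{p-1}^{s-1})-A_sz_{p-1}^{s-1}\big]\Big),\qquad1\le p\le T.\tag{5}$$
To a tuple $z$ we attach the matrix $X(z)=\sum_{p=1}^Tz_pz_{p-1}^\top$.

**Rounds.** For $t=1,\dots,T$, generate $k$ new independent probes of depth $t-1$. Let $\widehat Y_{t-1}$ be the average of their matrices $X$, and choose
$$A_t\in\operatorname*{argmax}_{A\in\mathcal F}\ \langle A,\widehat Y_{t-1}\rangle.\tag{6}$$
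The phase returns $\frac1T\sum_tA_t$ and the radius $\delta/2$.

The noise covariance is never estimated. In Sections 5.1–5.3, problem (6) is a semidefinite program of size polynomial in $N$. Indeed, $\|S\|_+\le b$ holds exactly when $-P\le S\le P$ entrywise for some $P$ with $\|P\|\le b$.

## 4 Error Analysis

The choice (6) keeps the sampled probes from growing. We show that it also keeps fresh probes from growing, and that this forces the average residual to be small.

### 4.1 Uniform Deviations

**Lemma 5.** *Let $z$ be a centered Gaussian vector in $(\mathbb R^N)^{T+1}$. Let $Y=\mathbb EX(z)$, and let $\widehat Y$ be the average of $k$ independent copies of $X(z)$. Fix an orthogonal projection $R$ and a number $s$ with $\log(2N)\le s\le k$. With probability at least $1-e^{-s}$, all matrices $S,S'$ satisfy*
$$|\langle RSR+S',\widehat Y-Y\rangle|\le C\big(\|S\|_++\|S'\|_+\big)\sqrt{s/k}\ \mathbb E|z|^2 .$$

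### 4.2 From Products to Sums

**Lemma 6.** *Let $H_1,\dots,H_T$ be real symmetric matrices and let $Z(w)=(I+wH_T)\cdots(I+wH_1)$. If $\|Z(w)\|\le M$ for all complex $|w|\le1$, then*
$$\Big\|\sum_tH_t\Big\|\le\frac4\pi\Big(\log M+\frac12\sum_t\|H_t\|^2\Big).$$

### 4.3 Proof of Theorem 4

We first ignore the restriction $|z|\le B$. Consider a phase with $\|G-\overline G\|\le\delta$, so that $G\in\mathcal F$. Put $H_t=\eta(G-A_t)$. Then $\|H_t\|\le\theta$.

For fixed $A_1,\dots,A_t$, a fresh probe $z^t$ is a linear function of independent centered Gaussian vectors, so it is centered Gaussian. Taking expectations over this probe only, set
$$\Psi_t=\mathbb E|z^t|^2,\qquad Y_t=\mathbb EX(z^t).$$

There are at most $C\Lambda^2$ rounds in all phases together. Apply Lemma 5 in each round, conditionally on the past, with $s$ a large multiple of $\Lambda$. Its conclusion then holds in every round with probability at least $0.98$. We work on this event.

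Since $G\in\mathcal F$, the choice (6) gives $\langle H_t,\widehat Y_{t-1}\rangle\le0$. Also $\max(\|G-A_t\|,\epsilon)\le2\delta$. Definition 3 and Lemma 5 therefore give, for $C_1$ large,
$$\langle H_t,Y_{t-1}\rangle\le\langle H_t,Y_{t-1}-\widehat Y_{t-1}\rangle\le C\theta\sqrt{\rho s/k}\ \Psi_{t-1}\le\tfrac12\theta^2\Psi_{t-1}.$$
Expanding the square in (5) yields
$$\Psi_t\le\gamma^2\Big((1+\theta^2)\Psi_{t-1}+2\langle H_t,Y_{t-1}\rangle+\eta^2\delta^2\Big)\le\gamma^2\Big((1+2\theta^2)\Psi_{t-1}+\tfrac14\theta^2\Big).$$
As $\Psi_0=1$, induction gives $\Psi_t\le1$ for all $t\le T$.

Write the polynomial of Lemma 6 as $Z(w)=\sum_{p=0}^TZ_pw^p$. Without noise, (5) is the recursion for its coefficients, multiplied by $\gamma$. Hence a probe $z$ of depth $T$ satisfies $\mathbb E[z_p\mid g]=\gamma^TZ_pg$. By Jensen's inequality,
$$\frac{\gamma^{2T}}N\sum_p\|Z_p\|_{\rm HS}^2\le\Psi_T\le1 .$$
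We may thus take $M=\gamma^{-T}\sqrt{(T+1)N}$ in Lemma 6. By (4), $\log M\le\frac52\theta^2T$, and so
$$\eta T\,\Big\|G-\frac1T\sum_tA_t\Big\|\le\frac{12}\pi\theta^2T\le4\theta^2T .$$
The new error is at most $8\theta\delta=\delta/2$. Induction over the phases proves the error bound.

At most $C\rho\Lambda^5$ measured products are formed in total. As long as the preceding rounds have succeeded, each argument is centered Gaussian with second moment at most one, given those rounds. Its norm exceeds $B$ with probability at most $2e^{-cB^2}$. For $C_2$ large, the restriction $|z|\le B$ therefore adds at most $0.02$ to the failure probability.

A phase forms at most $kT^3$ products, so it uses at most $C\rho\Lambda^4(1+\Lambda^2\sigma^2/\delta^2)$ experiments. Summing over the dyadic radii $\delta>\epsilon$ finishes the proof. ∎

### 4.4 Lower Bounds

All lower bounds for $\mathcal C_\infty$ and $\mathcal E$ come from the following *matrix problem*. An unknown $W$ lies in a set $\mathcal W$ of symmetric $r\times r$ matrices. An experiment with $|x|\le1$ returns $Wx+\zeta$, where $\zeta\sim\mathcal N(0,\frac{\sigma^2}{2r}I)$. As before, nonadaptive methods need only satisfy $\mathbb E|x|^2\le1$.

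**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Suppose that a method recovers each $W\in\mathcal W$ to accuracy $\epsilon$, with probability at least $0.9$, from $n$ experiments.*

*(a) If $\mathcal W$ contains every symmetric $W$ satisfying both $\|W\|\le C_0\epsilon$ and $\max|W_{ij}|\le C_0\epsilon\sqrt{\log(2r)/r}$, then $n\ge cr(1+\sigma^2/\epsilon^2)$.*

*(b) If the method is nonadaptive, $r\ge C_0$, and $\mathcal W$ contains $4\epsilon vv^\top$ for every $v\in\{\pm r^{-1/2}\}^r$, then $n\ge cr\sigma^2/\epsilon^2$.*

**Lemma 8.** *Let $\Phi:\mathbb R^r\to L^2(D)$ be linear with $c_0|x|\le\|\Phi x\|\le|x|$. Suppose that, for a fixed operator $G_*$, the norm closure of $\mathcal C$ contains $G_*+\Phi W\Phi^*$ for all $W\in\mathcal W$. Then a method for $\mathcal C$ with accuracy $\epsilon$ yields a method for the matrix problem with accuracy $2\epsilon/c_0^2$ and the same number of experiments. Nonadaptivity is preserved.*

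## 5 Examples

### 5.1 Nonnegative Kernels

**Corollary 9.** *Every symmetric $N\times N$ matrix with nonnegative entries and norm at most one can be recovered to accuracy $\epsilon$, with probability at least $0.95$, from*
$$C\epsilon^{-2}(1+\sigma^2/\epsilon^2)\log^6(2N/\epsilon)$$
*experiments. For small $\epsilon$ and $N\ge\epsilon^{-2}$, at least $c\,\ell^{-1}\epsilon^{-2}(1+\sigma^2/\epsilon^2)$ experiments are necessary.*

*Proof.* A difference of two such matrices has regular norm at most $2$. Theorem 4 therefore applies with $\rho=4/\epsilon^2$.

For the lower bound, note that the class contains $\frac1{2r}\mathbf 1\mathbf 1^\top+W$, padded by zeros, whenever $\max|W_{ij}|\le1/(2r)$. Apply Lemma 7(a) with $r=\lfloor c\epsilon^{-2}/\ell\rfloor$. ∎

The semigroup $e^{-tL}$ preserves positivity (Davies, 1989, Section 1.3), so $G_h$ has nonnegative entries. Taking $h=1/\lceil2/\epsilon\rceil$ in (3) gives
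$$n(\mathcal C_\infty,\epsilon,\sigma)\le C\,(d\ell)^6\,\epsilon^{-2}(1+\sigma^2/\epsilon^2),$$
with an absolute constant $C$. The number of experiments is polynomial in $d$, although the size of each output is still exponential in $d$.

### 5.2 Heat Equation with Time Invariance and Causality

Consider an operator on $L^2(D\times(0,1))$ of norm at most one,
$$(\mathcal Tf)(y,t)=\int_0^t\!\!\int_Dg(x,y,t-s)f(x,s)\,dx\,ds,$$
where $g$ is nonnegative and symmetric in $(x,y)$. The forced heat equation $\partial_tu+Lu=f$ with zero initial data is an example.

This operator is not symmetric. However, reading its output backwards in time replaces the kernel by $\mathbf 1_{\{s+t\le1\}}\,g(x,y,1-t-s)$, which is symmetric and nonnegative. Corollary 9 therefore recovers the matrix of $\mathcal T$ on any uniform space-time mesh from forward experiments alone.

### 5.3 Diffusion with Arbitrary Contrast

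To improve on $\epsilon^{-2}$ we split $G=\int_0^\infty e^{-sL}ds$ at a short time. The early part is nonnegative and small. The late part has low numerical rank and can be removed by a preliminary set of experiments.

**Proposition 10.** *Let $r=\lceil\epsilon^{-2/(d+4)}\rceil^d$. There is a mesh with $\epsilon/4\le h\le\epsilon/2$ and a procedure that uses at most $Cr\ell(1+\sigma^2/\epsilon^2)$ experiments and returns an orthogonal projection $R$ on $\mathbb R^N$ of corank at most $Cr\ell$. For every $G\in\mathcal C_\infty$, with probability at least $0.95$,*
$$RG_hR=RSR\quad\text{for some }S\text{ with }\|S\|_+\le C\ell\epsilon\sqrt r.\tag{7}$$

Conversely, media of high contrast can imitate every matrix with small enough entries.

**Proposition 11.** *Let $d\ge3$ and $r=m^d$ with $m\in\mathbb N$. There are $G_*$ and $\Phi$ as in Lemma 8, with $c_0$ depending only on $d$, such that the following holds. For every symmetric $W$ with*
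$$\max|W_{ij}|\le c\,r^{-1-2/d},\tag{8}$$
*the operator $G_*+\Phi W\Phi^*$ is a norm limit of Green's operators of (1) with scalar $a\ge1$.*

*Proof of Theorem 2.* Run the procedure of Proposition 10. Let $\mathcal K$ consist of the symmetric matrices of norm at most one that satisfy (7) in place of $G_h$. If $E\in\mathcal K-\mathcal K$, then $RER=RSR$ with $\|S\|_+\le C\ell\epsilon\sqrt r$. The remainder $S'=E-RER$ has rank at most $Cr\ell$ and norm at most $2\|E\|$, so
$$\|S'\|_+\le\|S'\|_{\rm HS}\le C\sqrt{r\ell}\,\|E\| .$$
Thus $\mathcal K$ has effective rank at most $Cr\ell^2$ at accuracy $\epsilon/2$. Theorem 4 and (3) give the upper bound.

For the lower bound, take $m=\lfloor c'(\epsilon\sqrt\ell)^{-2/(d+4)}\rfloor$ in Proposition 11. If $c'$ is small, the set (8) satisfies the hypothesis of Lemma 7(a) at accuracy $2\epsilon/c_0^2$. Since $r\ge c\,\ell^{-1}\epsilon^{-2d/(d+4)}$, Lemma 8 completes the proof. ∎

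The upper bound uses only $L\succeq-\Delta$ and the positivity of $e^{-tL}$. It therefore also holds for $L+V$, uniformly over bounded potentials $V\ge0$.

### 5.4 Diffusion with Bounded Contrast

With an upper bound on $a$, the effective rank becomes polylogarithmic. Learning the whole operator then costs about as much as averaging the noise out of a single response.

**Theorem 12.** *Let $d\ge3$ and $\kappa>1$. For small $\epsilon$, with constants depending on $d$ and $\kappa$,*
$$n(\mathcal C_\kappa,\epsilon,\sigma)\le C\ell^{\,d+9}(1+\sigma^2/\epsilon^2).$$
*For $d=3$, also $n(\mathcal C_\kappa,\epsilon,\sigma)\ge c(1+\sigma^2/\epsilon^2)$.*

### 5.5 Positivity and Adaptivity Are Both Needed

**Theorem 13.** *Let $d\ge3$ and $\epsilon\le\epsilon_0(d)$.*

*(a) $n(\mathcal E,\epsilon,\sigma)\ge c\,\epsilon^{-d/2}(1+\sigma^2/\epsilon^2)$.*

*(b) Every nonadaptive method for $\mathcal C_\infty$ needs at least $c\,\sigma^2\epsilon^{-2-d/2}$ experiments.*

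*Proof.* For (a), let $G_*=\frac12(-\Delta)^{-1}$, and let $\Phi$ send the standard basis to the first $r$ Dirichlet eigenfunctions. Then $G_*+\Phi W\Phi^*\in\mathcal E$ whenever $\|W\|\le cr^{-2/d}$. Apply Lemmas 8 and 7(a), with $r$ a small multiple of $\epsilon^{-d/2}$.

For (b), take $r=m^d$ of the same order. The matrices $8c_0^{-2}\epsilon\,vv^\top$ then satisfy (8), so Lemmas 8 and 7(b) apply. ∎

Part (b) covers every estimator trained on independent random inputs, including RKHS estimators and neural operators.

## 6 Conclusion

We determined, up to logarithms, the number of noisy experiments needed to learn the Green's function of a diffusion equation of arbitrary contrast in dimension $d\ge3$. Energy estimates alone allow an error no better than $n^{-2/d}$. At low noise the maximum principle improves this by a factor $n^{-1/2}$, and no more. At a fixed noise level it gives a rate faster than $n^{-1/4}$ in every dimension.

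Several questions remain. In the plane our upper bound is $\epsilon^{-2/3}(1+\sigma^2/\epsilon^2)$ up to logarithms, but fibers cannot cross and we have no matching lower bound. The media in Proposition 11 have very large contrast, and we do not locate the transition between Theorems 2 and 12. Finally, our estimator needs symmetry. It does not cover boundary-to-interior maps or Fokker–Planck equations with general drift.

## Appendix A. Results for the Error Analysis

*Proof of Lemma 5.* For a coordinate $i$, let $z(i)=(z_p(i))_{p=0}^T$ and $\alpha_i^2=\mathbb E|z(i)|^2$. The norm of the Gaussian vector $z(i)$ has subgaussian norm at most $C\alpha_i$. Since $|X_{ij}|\le|z(i)||z(j)|$, the entry $X_{ij}$ has subexponential norm at most $C\alpha_i\alpha_j$. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives
$$|\widehat Y_{ij}-Y_{ij}|\le C\alpha_i\alpha_j\sqrt{s/k}$$
except with probability $2e^{-3s}$. If this holds for all $i,j$, then
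$$|\langle S',\widehat Y-Y\rangle|\le C\sqrt{s/k}\sum_{i,j}|S'_{ij}|\alpha_i\alpha_j\le C\sqrt{s/k}\,\|S'\|_+\,\mathbb E|z|^2.$$
For the term $RSR$, apply the same argument to the tuple $(Rz_p)_p$, whose second moment is no larger. The total failure probability is at most $4N^2e^{-3s}\le e^{-s}$. ∎

*Proof of Lemma 6.* Put $v=\sum_t\|H_t\|^2$ and $\beta=\log M+v/2$. The function
$$u(w)=\log\|Z(w)\|+\tfrac v2\operatorname{Re}w^2$$
is subharmonic and is at most $\beta$ on the closed unit disc. For real $y$ we have $\|I+iyH_t\|^2=1+y^2\|H_t\|^2$, so $u(iy)\le0$.

On the right half-disc, the function $\frac4\pi\operatorname{Re}\arctan w$ is bounded and harmonic. It equals $0$ on the open diameter and $1$ on the open arc. The maximum principle, which permits the two exceptional points $\pm i$, gives
$$u(x)\le\tfrac{4\beta}\pi\arctan x,\qquad0<x<1.$$
Since $Z(x)=I+x\sum_tH_t+O(x^2)$, we have $u(x)=x\lambda_{\max}(\sum_tH_t)+O(x^2)$. Letting $x\downarrow0$ bounds the largest eigenvalue by $4\beta/\pi$. Replacing each $H_t$ by $-H_t$ bounds the smallest. ∎

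*Proof of Lemma 7.* (a) Give the symmetric matrices the Hilbert–Schmidt inner product. This space has dimension $p=r(r+1)/2$. Draw $W$ from the isotropic Gaussian law with variance $\nu^2=100\epsilon^2/r$ in each direction. The standard bounds on the norm and the largest entry of a Gaussian matrix give $\mathbb P(W\in\mathcal W)\ge0.9$ if $C_0$ is large. After symmetrizing the output, we therefore have
$$\mathbb P\big(\|\widehat W-W\|_{\rm HS}\le\epsilon\sqrt r\big)\ge0.81.\tag{9}$$

The inputs $x_i$ depend only on past outputs and independent randomness. Hence the posterior law of $W$ is Gaussian with precision $\nu^{-2}I+\mathcal I$, where $\mathcal I$ is the quadratic form
$$W\mapsto\frac{2r}{\sigma^2}\sum_{i=1}^n|Wx_i|^2 .$$
This form has rank at most $nr$ and trace at most $2nr^2/\sigma^2$. So at most $nr\min(1,200\epsilon^2/\sigma^2)$ of its eigenvalues exceed $\nu^{-2}$.

Suppose this number is at most $p/2$. Then the posterior has variance at least $\nu^2/2$ in $q\ge r^2/4$ principal directions. By Anderson's inequality, any ball of radius $\epsilon\sqrt r$ has posterior probability at most
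$$\mathbb P(\chi_q^2\le0.08\,q)\le(0.08\,e)^{q/2}<\tfrac12 .$$
This contradicts (9). Hence $n\ge\frac r4\max\big(1,\sigma^2/(200\epsilon^2)\big)$.

(b) Draw $v$ uniformly and put $W=4\epsilon vv^\top$. The inputs are independent of $v$. Comparing with the law of the data at $W=0$ bounds the mutual information between $v$ and the data by
$$\frac r{\sigma^2}\sum_i\mathbb E|Wx_i|^2\le\frac{16n\epsilon^2}{\sigma^2}.$$
If one output is within $\epsilon$ of both $4\epsilon vv^\top$ and $4\epsilon v'v'^\top$, then $|\langle v,v'\rangle|\ge\sqrt3/2$. By Hoeffding's inequality, each output is therefore correct for at most a fraction $2e^{-3r/8}$ of the vectors $v$. Fano's inequality gives
$$0.9\,(3r/8-\log2)\le16n\epsilon^2/\sigma^2+\log2,$$
which proves the claim for large $r$. ∎

*Proof of Lemma 8.* Let $\mathcal S$ be the sensor space of the method. Choose
$$\Gamma=\frac{\sigma^2}{2r}\Phi\Phi^*+\frac{\sigma^2}{2\dim\mathcal S}\Pi_{\mathcal S},$$
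whose trace is at most $\sigma^2$. Because of the second term, the Kullback–Leibler divergence between the laws of the data under $G$ and $G'$ is at most $n(\dim\mathcal S)\|G-G'\|^2/\sigma^2$. By Pinsker's inequality, the method has accuracy $2\epsilon$ with probability at least $0.9$ throughout the closure of $\mathcal C$.

Now let $G=G_*+\Phi W\Phi^*$. To simulate (2) with input $F$, query $x=\Phi^*F$ in the matrix problem and return
$$\Pi_{\mathcal S}\big(G_*F+\Phi(Wx+\zeta)+\xi'\big),$$
where $\xi'$ is an independent Gaussian whose covariance is the second term of $\Gamma$. At the end, output $\Phi^\dagger(\widehat G-G_*)(\Phi^\dagger)^*$. The pseudoinverse $\Phi^\dagger$ has norm at most $1/c_0$, which gives the stated accuracy. ∎

## Appendix B. Removing the Slow Modes

*Proof of Proposition 10.* Let $h_0=r^{-1/d}$, so that $h_0^2\le\epsilon\sqrt r$. Let $h=h_0/\lceil2h_0/\epsilon\rceil$. This mesh refines the mesh of width $h_0$, and $\epsilon/4\le h\le\epsilon/2$.

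**1. The procedure.** Set $Q_{-1}=0$, $Q_0=\Pi_{h_0}$ and $J=\lceil\log_2(\sqrt r/h_0^2)\rceil\le C\ell$. For $j=0,\dots,J-1$, take an orthonormal basis of the range of $Q_j-Q_{j-1}$. Measure the response to each basis vector $q$ on the fine mesh, averaging $\lceil\sigma^2/\epsilon^2\rceil$ repetitions. Let $Q_{j+1}$ project onto the span of these responses and the range of $Q_j$.

Each step adds at most $r$ dimensions. Return $R=\Pi_h-Q_J$. The corank and the number of experiments are as claimed.

Write the measured response to $q$ as $Gq+e_q$. The error consists of averaged noise and discretization error, so (3) gives $\mathbb E\|e_q\|^2\le2\epsilon^2$. All queried vectors together are orthonormal. Let $\Xi$ map each $q$ to $e_q$ and vanish on their orthogonal complement. By Markov's inequality, with probability at least $0.95$,
$$\|\Xi\|_{\rm HS}^2\le40\epsilon^2Jr.\tag{10}$$

**2. The large eigenvalues.** Let $P$ be the spectral projection of $G$ onto $[h_0^2,\infty)$. By (3), its range meets $\ker Q_0$ only in zero, so $\operatorname{rank}P\le r$. Put $b_j=\|Q_j^\perp GP\|_{\rm HS}$. Then $b_0\le\sqrt r$.

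By construction $Q_{j+1}^\perp(G+\Xi)Q_j=0$. Therefore
$$Q_{j+1}^\perp GP=-Q_{j+1}^\perp\Xi Q_jP+(Q_{j+1}^\perp GQ_j^\perp)(Q_j^\perp P).$$
By (3), $\|Q_{j+1}^\perp GQ_j^\perp\|\le h_0^2/\pi^2$. Also $\|Q_j^\perp P\|_{\rm HS}\le h_0^{-2}b_j$, because $G\succeq h_0^2$ on the range of $P$. Thus $b_{j+1}\le\|\Xi\|_{\rm HS}+b_j/2$, and
$$b_J\le2\|\Xi\|_{\rm HS}+h_0^2.\tag{11}$$

**3. The splitting.** Let $t=h_0^2\log(er)$ and write $G=G_{\rm early}+G_{\rm late}$, where
$$G_{\rm early}=\int_0^te^{-sL}ds,\qquad G_{\rm late}=Ge^{-tL}.$$
The first operator preserves positivity and has norm at most $t$. Hence $\|\Pi_hG_{\rm early}\Pi_h\|_+\le t$.

Let $\lambda_i$ be the eigenvalues of $L$. They dominate those of $-\Delta$, so $\sum_ie^{-h_0^2\lambda_i}\le(4\pi h_0^2)^{-d/2}\le r$. Consequently
$$\|G_{\rm late}P^\perp\|_{\rm HS}^2=\sum_{\lambda_i>h_0^{-2}}\lambda_i^{-2}e^{-2t\lambda_i}\le h_0^4\,e^{-t/h_0^2}\sum_ie^{-h_0^2\lambda_i}\le h_0^4 .$$
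Since $G_{\rm late}P=GPe^{-tL}$ and $R=RQ_J^\perp$, it follows that $\|RG_{\rm late}R\|_{\rm HS}\le b_J+h_0^2$.

Take $S=\Pi_hG_{\rm early}\Pi_h+RG_{\rm late}R$. Then $RG_hR=RSR$. By (10) and (11),
$$\|S\|_+\le t+2\|\Xi\|_{\rm HS}+2h_0^2\le C\ell\epsilon\sqrt r.\qquad∎$$

## Appendix C. Media with Prescribed Interactions

*Proof of Proposition 11.* Let $h_0=1/m$. Place a closed cube $D_i$ of side $h_0/2$ at the center of each of the $r$ mesh cells. Let $\mathcal H$ consist of the $u\in H_0^1(D)$ that take a constant value $x_i$ on each $D_i$.

**1. Capacitary potentials.** Let $\phi_i\in\mathcal H$ equal $\delta_{ij}$ on $D_j$ and be harmonic outside the cubes. The capacitance matrix $K_{ij}=\int\nabla\phi_i\cdot\nabla\phi_j$ has nonpositive off-diagonal entries and nonnegative row sums, by the maximum principle. Comparison with a cutoff function gives $K_{ii}\le C\mu$, where $\mu=h_0^{d-2}$. Hence
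$$\textstyle\sum_j|K_{ij}|\le C\mu.\tag{12}$$

For $u=\sum_ix_i\phi_i$, the Poincaré inequality on each cell and (12) give
$$(h_0/2)^d|x|^2\le\|u\|^2\le Ch_0^d|x|^2+Ch_0^2\,x^\top Kx\le Ch_0^d|x|^2 .$$
So $\Phi x=c_1h_0^{-d/2}\sum_ix_i\phi_i$ satisfies the bounds of Lemma 8 for a suitable $c_1=c_1(d)$.

**2. Fibers.** Let $\Omega$ be a symmetric matrix with negative off-diagonal entries and positive row sums. On $\mathcal H$ consider the energy
$$\mathcal Q(u)=\int|\nabla u|^2+x^\top\Omega x .$$
Its Green's operator is defined by $\langle G_\Omega f,f\rangle=\sup_{u\in\mathcal H}\big(2\langle f,u\rangle-\mathcal Q(u)\big)$. The $\phi_i$ are orthogonal in energy to the functions that vanish on all the cubes. Therefore
$$G_\Omega=G_0+\sum_{i,j}\big[(K+\Omega)^{-1}\big]_{ij}\,\phi_i\otimes\phi_j,\tag{13}$$
where $G_0$ is the Dirichlet Green's operator of $-\Delta$ on $D\setminus\bigcup_iD_i$, extended by zero.

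We claim that $G_\Omega$ is a norm limit of Green's operators with scalar $a\ge1$. All operators below lie in $\mathcal E$. By (3), it is enough to prove convergence of their quadratic forms.

Put $D_0=\mathbb R^d\setminus D$ and $x_0=0$. Then
$$x^\top\Omega x=\sum_{0\le i<j\le r}\omega_{ij}(x_i-x_j)^2,\qquad\omega_{ij}>0.$$
Because $d\ge3$, we can join each pair $D_i,D_j$ by a smooth arc through $D\setminus\bigcup_{p\ge1}D_p$, with all arcs disjoint. Take each arc straight near its ends and perpendicular to the interior of a face there. Let $l_{ij}$ be its length.

Surround the arcs by tubes of radius $\tau$, with cross-sectional volume $s_\tau$. Set $a_\tau=1+\omega_{ij}l_{ij}/s_\tau$ on the corresponding tube and $a_\tau=1$ elsewhere. Apply Cauchy–Schwarz along the curves parallel to each arc. As $\tau\to0$, this gives, uniformly in $u\in\mathcal H$,
$$\int a_\tau|\nabla u|^2\ge(1-o(1))\,\mathcal Q(u).$$

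Conversely, suppose that near each arc $u\in\mathcal H$ is an affine function of the arclength coordinate. Then $\int a_\tau|\nabla u|^2\to\mathcal Q(u)$. Such functions are dense in $\mathcal H$. Indeed, arcs have zero capacity for $d\ge3$, so there are cutoffs $\chi$ that equal one near the arcs and have arbitrarily small support and $H^1$ norm. A Lipschitz $u\in\mathcal H$ is then approximated by $u+\chi(\tilde u-u)$. Here $\tilde u$ equals $x_i$ on $D_i$ and interpolates these values affinely along the arcs.

The variational formula now shows that the Green's operators of $\int a_\tau|\nabla u|^2$ on $\mathcal H$ converge to $G_\Omega$. For fixed $\tau$, the constraint $u\in\mathcal H$ is obtained by letting the coefficient increase to infinity on $D_1,\dots,D_r$, by monotone convergence of closed forms. This proves the claim.

**3. Choice of conductances.** Let $\Omega_*=\mu(2I-\mathbf 1\mathbf 1^\top/r)$. Its off-diagonal entries are $-\mu/r$ and its row sums are $\mu$. Put $K_*=K+\Omega_*$ and $G_*=G_{\Omega_*}$.

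Let $W'$ be symmetric with $\max|W'_{ij}|\le c_2/(\mu r)$. By (12), the entries of $K_*W'K_*$ are at most $Cc_2\mu/r$ in absolute value, and the absolute row sums of $K_*W'$ are at most $Cc_2$. For small $c_2$, the matrix
$$(K_*^{-1}+W')^{-1}-K_*=\sum_{p\ge1}(-K_*W')^pK_*$$
therefore has entries of absolute value at most $\mu/(2r)$.

It follows that $\Omega=(K_*^{-1}+W')^{-1}-K$ has negative off-diagonal entries and positive row sums. By (13),
$$G_\Omega=G_*+\Phi W\Phi^*,\qquad W=c_1^{-2}h_0^d\,W' .$$
Since $h_0^d/\mu=r^{-2/d}$, this covers every $W$ satisfying (8). ∎

## Appendix D. Bounded Contrast

We use two published facts about the kernel of $G\in\mathcal C_\kappa$ for $d\ge3$. The constants depend on $d$ and $\kappa$.

- **Grüter and Widman (1982, Theorem 1.1).** The kernel satisfies $0\le G(x,y)\le C|x-y|^{2-d}$.
- **Bebendorf and Hackbusch (2003, Theorem 2.8).** Let $D',D''\subset D$ be cubes of equal side whose distance is at least that side. For $0<\tau<1/2$, there is a kernel of rank at most $C\log^{d+1}(1/\tau)$ within $\tau\|G\|_{L^2(D'\times\widehat D)}$ of $G$ in $L^2(D'\times D'')$. Here $\widehat D\subset D$ is an enlargement of $D''$ that stays at least half a side away from $D'$.

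*Proof of Theorem 12.* Choose $h=2^{-J}\in(\epsilon/4,\epsilon/2]$. Partition the entries of $G_h$ into blocks indexed by pairs of dyadic cubes. At each level $j\le J$, take the pairs that do not touch but whose parents touch or coincide. At level $J$, add the remaining pairs, which give single entries. At each level, a cube has at most $6^d$ partners.

Apply the two facts with $\tau=c\epsilon h^{d-2}$. Every block of $G_h$ is then within Hilbert–Schmidt distance $\epsilon$ of a matrix of rank at most $q=C\ell^{d+1}$. Let $\mathcal K$ consist of all symmetric matrices of norm at most one with this property.

If $E\in\mathcal K-\mathcal K$, the Eckart–Young theorem shows that each block $E'$ of $E$ satisfies
$$\|E'\|_+^2\le\|E'\|_{\rm HS}^2\le2q\|E\|^2+4\epsilon^2 .$$
Applying the Schur test to the blocks of each level and summing over the levels gives
$$\|E\|_+\le6^dJ\,\big(2q\|E\|^2+4\epsilon^2\big)^{1/2}.$$
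Thus $\mathcal K$ has effective rank at most $C\ell^{d+3}$ at accuracy $\epsilon/2$. Theorem 4 and (3) give the upper bound.

For $d=3$, the operator $G=(-\Delta)^{-1}$ is Hilbert–Schmidt. Put $s=3\epsilon/\|G\|$. For small $\epsilon$, both $G$ and $(1-s)G$ lie in $\mathcal C_\kappa$, and their distance is $3\epsilon$. A successful method must distinguish them, so in particular $n\ge1$. With $\Gamma=\sigma^2G^2/\operatorname{tr}G^2$, each experiment contributes at most $s^2\operatorname{tr}G^2/(2\sigma^2)$ to the Kullback–Leibler divergence. Pinsker's inequality gives $n\ge c\sigma^2/\epsilon^2$. ∎
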